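# Truthful Alliances in Coalitional Blotto Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Allies facing a common adversary can gain by exchanging budgets and battlefields, but the terms of the exchange depend on budgets that each ally may be able to hide. Can an alliance reward all of its members without giving any of them a reason to conceal? We answer this question for the $n$-player coalitional Blotto game with General Lotto payoffs, public valuations, and no side payments. A player may understate, but not overstate, their budget and keep the difference, and the adversary observes the final budgets. We seek a mechanism under which full disclosure is an ex post equilibrium, the collective payoff is maximal, and every player gains in expectation whenever any collective gain is available. Suppose the ratio of the players' total budget to the adversary's is known to lie in a nondegenerate interval. For every $n\ge2$, we show that such a mechanism exists for all valuations if and only if the interval avoids
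$$\left(\tfrac{3-\sqrt5}{2},\ \tfrac{1+\sqrt{17}}{4}\right)\approx(0.382,\ 1.281).$$
A deterministic one exists for all valuations if and only if the interval lies in $(0,c_0]$, for an explicit constant $c_0\approx0.350$. Finally, at every budget ratio, a simple lottery meets the two payoff requirements and limits the gain from concealment to a factor of $9/8$.

## 1 Introduction

Agents who share an opponent often divide the work of opposing it. Political parties agree on which districts each will contest and move campaign funds accordingly, and military allies assign fronts and lend equipment. These agreements rest on what each member says it has. A member who pleads poverty may obtain better terms and then deploy a reserve for its own benefit. A usable method of forming alliances must therefore reward its members and also induce them to disclose their resources.

The coalitional Colonel Blotto game of Kovenock and Roberson [5] is a standard model of such partnerships. Two players fight a common adversary on separate sets of battlefields, and the adversary divides its budget between them after observing any transfers. Kovenock and Roberson identified the games in which a gift of budget helps both players. Shah and Marden [11] introduced *joint transfers* of budgets and battlefields, and proved that a mutually beneficial one exists in almost every two-player game. They later showed that budget, battlefield, and joint transfers attain the same maximum collective payoff [12]. Other work treats lossy transfers [13], networks of contests [1], and two-player budget transfers under uncertainty [3]. Private budgets have also been studied in Lotto games between opponents [9]. To the best of our knowledge, none of this work allows allies to misreport to one another.

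The economic literature gives reason to doubt that the gains from joint transfers survive misreporting. Postlewaite [10] showed that in exchange economies, every efficient and individually rational mechanism can be manipulated by withholding endowments. Myerson and Satterthwaite [8] proved a related impossibility for bilateral trade. Neither result applies to the coalitional Blotto game, where a hidden reserve also changes the adversary's attack on everyone else.

We keep the stages of the game in [11] and allow any number of players. The main change is that budgets are private while the alliance is negotiated. Each player shows some or all of their budget, and a mechanism redistributes the battlefields and the budgets shown. The adversary then observes the resulting forces, including any reserves, and responds. This is Postlewaite's notion of withholding, and an instance of partial verification in the sense of Green and Laffont [2]. We ask:

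> When can joint transfers secure the largest collective payoff and reward every player, if each player is free to hide part of their budget?

Our main theorem determines exactly the ranges of total budget on which this can be guaranteed for all valuations. The answer is the same for every number of players, and it is not monotone in their strength. The guarantee holds if the players are known to have at most $(3-\sqrt5)/2$ times the adversary's budget, or known to have at least $(1+\sqrt{17})/4$ times that budget. It fails on every nondegenerate interval in between, however short. Our mechanisms are explicit. In general they use lotteries and reward players in expectation, and we find the exact threshold up to which lotteries can be avoided. A second theorem gives an approximately truthful mechanism for all games.

## 2 Model

We first recall the payoffs on a single front, and then describe the coalitional game with private budgets.

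### 2.1 Standard Colonel Blotto Game

As in [11, 12, 13], we use the payoffs of the General Lotto formulation, in which budget constraints hold in expectation. Suppose a player with budget $x$ faces an adversary with budget $a$ on battlefields of total valuation $\phi$. The player's equilibrium payoff is $\phi\,v(x/a)$, where
$$v(r)=\begin{cases} r/2, & r\le 1,\\ 1-\dfrac1{2r}, & r\ge 1,\end{cases}\tag{1}$$
and the adversary receives the rest [4, 6]. A player with no budget wins nothing, and a player with a positive budget who is not attacked wins $\phi$. Formula (1) is the only result about Blotto games that we assume.

### 2.2 Coalitional Colonel Blotto Game with Private Budgets

**Stage 0.** There are $n\ge2$ risk-neutral players. Player $i$ has divisible battlefields of public valuation $\phi_i>0$ and a private budget $X_i>0$. We normalize $\sum_i\phi_i=1$ and set the adversary's budget to $1$. The total $T=\sum_iX_i$ is known to lie in an interval $I\subseteq(0,\infty)$ with nonempty interior.

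**Stage 1.** Each player declares a budget $Y_i\in(0,X_i]$ and retains $X_i-Y_i$. A *mechanism* assigns to each declaration $Y$ a lottery over *configurations* $(\bar\phi,\bar X)\in\mathbb R_{\ge0}^{2n}$ with $\sum_i\bar\phi_i=1$ and $\sum_i\bar X_i=\sum_iY_i$. It is *deterministic* if each lottery has a single outcome. The outcome is binding, and Player $i$ ends with valuation $\bar\phi_i$ and budget $\bar X_i+X_i-Y_i$. A player may hand over everything declared. There are no side payments or later penalties.

**Stage 2.** The final valuations and budgets become public. The adversary chooses allocations $a_i\ge0$ with $\sum_ia_i\le1$ to maximize its payoff. It breaks ties by an arbitrary fixed measurable rule that depends only on the final configuration.

**Stage 3.** The separate games are played, with payoffs given by (1).

We write $u_i(\phi,X)$ for Player $i$'s payoff in the configuration $(\phi,X)$, and $U=\sum_iu_i$. A configuration is *balanced* if $X_i=\phi_iT$ for all $i$. As in the two-player case [5, 12],
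$$U(\phi,X)\le v(T),\quad\text{with equality if and only if }(\phi,X)\text{ is balanced}.\tag{2}$$
Indeed, the allocation $a_i=X_i/T$ holds the players to $v(T)\sum_{i:X_i>0}\phi_i$. At this allocation, the adversary's marginal gains on the fronts with $X_i>0$ are proportional to $\phi_i/X_i$. Its objective is concave, so the allocation is optimal exactly when these ratios agree.

Let $\Pi_i(X)$ be Player $i$'s expected payoff under a mechanism when everyone declares their full budget. We call the mechanism **ideal on $I$** if it has the following properties at every $X$ with $T\in I$.

- **Truthful.** If the others declare their full budgets, no declaration gives Player $i$ an expected payoff above $\Pi_i(X)$.
- **Efficient.** $\sum_i\Pi_i(X)=v(T)$.
- **Mutually beneficial.** $\Pi_i(X)\ge u_i(\phi,X)$ for every $i$, and all these inequalities are strict unless $(\phi,X)$ is balanced.

By (2), the exception for balanced games is unavoidable.

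### 2.3 Numerical Example

Let $\phi=(0.9,\,0.1)$ and $X_2=0.144$, and suppose that $X_1$ is either $0.576$ or $0.856$.

If $X_1=0.576$, the adversary attacks both players, and Player 1 earns $0.3$ without an alliance. The largest collective payoff is $v(0.72)=0.36$. An ideal mechanism must therefore give Player 1, on average, at least $5/6$ of the battlefields and of the declared budget.

If $X_1=0.856$, the adversary concentrates on Player 1, and Player 2 earns $0.1$ without an alliance. The largest collective payoff is $v(1)=0.5$, so Player 1 can be offered at most $0.4$.

However, the richer Player 1 can declare $0.576$ and then deploy the reserve. By Lemma 2 below, this earns at least $\frac56\cdot0.5>0.4$. Both games admit efficient and mutually beneficial transfers, but no truthful mechanism delivers them in both.

## 3 Results

Our characterization involves three constants. Two of them are
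$$c_1=\frac{3-\sqrt5}{2}\approx0.382,\qquad c_2=\frac{1+\sqrt{17}}4\approx1.281,$$
which satisfy $c_1+1/c_1=3$ and $c_2(2c_2-1)=2$. For the third, consider the system
$$t=\sqrt{\frac{z(2-z)}{2z-1}},\qquad k=\frac{z^2-z+1}{2t},\qquad z^2=t^2+(k^2-1)t.\tag{3}$$
After substituting the first two equations, $z^2-t^2-(k^2-1)t$ decreases from about $0.0027$ at $z=1.760$ to about $-0.0085$ at $z=1.761$. We fix the solution $(z,t,k)$ with $z$ in this range. It has $0.40<t<0.41$ and $2.85<k<2.87$. Set $c_0=1/k\approx0.35001$.

**Theorem 1.** *Fix $n\ge2$ and an interval $I\subseteq(0,\infty)$ with nonempty interior.*

*(a) An ideal mechanism on $I$ exists for every valuation vector $\phi$ if and only if $I\cap(c_1,c_2)=\emptyset$.*

*(b) A deterministic ideal mechanism on $I$ exists for every valuation vector $\phi$ if and only if $I\subseteq(0,c_0]$.*

*Both impossibility statements hold even if mutual benefit is weakened to $\Pi_i\ge u_i$.*

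Our randomized mechanisms have a simple form. A *command lottery* selects Player $i$ with probability $p_i(Y)$ and gives that player all battlefields and all declared budgets. Even inside $(c_1,c_2)$, one such lottery comes close to being ideal.

**Theorem 2.** *For every $n\ge 2$ and every $\phi$, the command lottery with $p_i(Y)=u_i(\phi,Y)/U(\phi,Y)$ is efficient and mutually beneficial at every $X$. When the others declare fully, concealment multiplies a player's expected payoff by at most $9/8$, and it never helps a player with $u_i(\phi,X)\le U(\phi,X)/2$.*

### 3.1 Proof of Theorem 1

We first describe the adversary's response. Cases 1–3 then construct the mechanisms, and Cases 4 and 5 prove the matching impossibilities.

Players without battlefields or without budget are not attacked and can be ignored. For the others, define the *strength* $\rho_i=X_i/\phi_i$, and let $b_i=\sqrt{\rho_i}$. The adversary's marginal gain against Player $i$ is $1/(2\rho_i)$ for $a_i\le X_i$, and $\phi_iX_i/(2a_i^2)$ for $a_i\ge X_i$. Write its Lagrange multiplier as $1/(2\theta)$. By concavity, its best responses are exactly the allocations with $\sum_ia_i=1$ that satisfy Table 1. This is the $n$-player form of the response derived in [5].

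**Table 1: The adversary's optimal allocation**

| Status | Condition | $a_i$ | $u_i$ |
|---|---|---|---|
| exposed | $\rho_i<\theta$ | $\phi_ib_i\sqrt\theta>X_i$ | $a_i/(2\theta)=\phi_ib_i/(2\sqrt\theta)<\phi_i/2$ |
| marginal | $\rho_i=\theta$ | in $[0,X_i]$ | $\phi_i-a_i/(2\theta)\ge\phi_i/2$ |
| safe | $\rho_i>\theta$ | $0$ | $\phi_i$ |

Raising $\theta$ lowers no allocation and strictly raises every positive one, so $\theta$ is unique. The best response is unique whenever at most one player is marginal.

Let $W=\sum_j\phi_jb_j$. Then $W^2\le T$, with equality only in balanced configurations. Summing $a_j\le\phi_jb_j\sqrt\theta$ over $j$ gives
$$\theta\ge\frac1{W^2}\ge\frac1T,\qquad\text{and}\qquad 2u_i\le\phi_ib_iW\ \text{ for exposed }i.\tag{4}$$
If $b_j<1/W$ for all $j$, then everyone is exposed, $\theta=1/W^2$, and $2u_i=\phi_ib_iW$. In particular, $u_i=\phi_iT/2$ in a balanced configuration with $T<1$.

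**Lemma 1.** *Increase $X_i$, hold everything else fixed, and mark the new values with primes.*

*(a) If Player $i$ was not exposed, then Player $i$ is still not exposed, $\theta'\ge\theta$, and $u_i'\ge u_i$. Every player $j$ who was exposed remains exposed and has $u_j'\le u_j$. The total payoff of the remaining players $j\ne i$ does not increase.*

*(b) If Player $i$ is exposed after the increase, then $\theta'\le\theta$ and $a_i'\ge a_i$.*

*Proof.* For $j\ne i$, Table 1 shows that $\theta'>\theta$ implies $a_j'\ge a_j$. It also shows that $\theta'<\theta$ implies $a_j'\le a_j$, strictly if $a_j>0$.

(a) If $\theta'<\theta$, then $a_i'=0$ and the new allocations sum to less than $1$, which is impossible. If $\theta'>\theta$, every other player is attacked at least as heavily as before. Hence $a_i'\le a_i\le X_i<X_i'$, and all the claims follow. If $\theta'=\theta$, then Player $i$ is now safe and the exposed players are unaffected. The total allocation against the remaining players does not fall, and each unit of it costs them $1/(2\theta)$.

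(b) By (a), Player $i$ was also exposed before. If $\theta'>\theta$, then $a_i'>a_i$ and the new allocations sum to more than $1$. So $\theta'\le\theta$. The inequality $a_i'\ge a_i$ follows from Table 1 if $\theta'=\theta$, and from $a_j'\le a_j$ for all $j\neq i$ otherwise. ∎

We also record two facts about command lotteries. Under full disclosure $\Pi_i=p_iv(T)$, so every command lottery is efficient. Moreover, the winner's final budget does not depend on the winner's own declaration, and the losers have no battlefields. Thus *a player's declaration affects their expected payoff only through the factor $p_i$.*

#### Case 1: An ideal mechanism when $I\subseteq(0,c_1]$

Let $g(x,y)=xy+((x-y)^+)^2$ and $Q(y)=\sum_j\phi_j\min(\rho_j,y)$. With $\varepsilon=\frac12\min_j\phi_j$, define
$$P_i=\phi_i\sum_j\phi_j\,g(b_i,b_j),\qquad S_i=\phi_i\sqrt T\int_0^{\rho_i}\frac{dy}{2\sqrt{Q(y)}},\qquad R_i=(1-\varepsilon)P_i+\varepsilon S_i.\tag{5}$$
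The rule $P$ awards the surplus generated by each pair of players to the stronger of the two. The rule $S$ is a weighted form of the serial sharing rule of Moulin and Shenker [7], and it serves to make every gain strict.

Since $g(x,y)+g(y,x)=x^2+y^2$, we have $\sum_iP_i=T$. Since $Q'(y)=\sum_{j:\rho_j>y}\phi_j$ almost everywhere, we also have $\sum_iS_i=T$. Hence the *shares* $s_i=R_i/T$ are positive and sum to one. We use the command lottery with $p_i=s_i$, which gives $\Pi_i=R_i/2$.

*Truthfulness.* We claim that
$$\frac{\partial R_i}{\partial X_i}\ge\frac12\left(1+\frac{R_i}T\right).\tag{6}$$
It suffices to prove this for $P$ and $S$ separately. We have $\partial_xg(x,y)=x+|x-y|$ and $g(x,y)-y^2\le x|x-y|$. Writing $D_i=\sum_j\phi_j|b_i-b_j|/b_i$, we obtain
$$\frac{\partial P_i}{\partial X_i}=\frac{1+\phi_i+D_i}2,\qquad \frac{P_i}T-\phi_i=\frac{\phi_i}T\sum_j\phi_j\big(g(b_i,b_j)-b_j^2\big)\le\frac{X_i}TD_i\le D_i.$$
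This proves the claim for $P$. For $S$, raising $X_i$ does not change $Q$ on $[0,\rho_i]$, so
$$\frac{\partial S_i}{\partial X_i}=\frac{\sqrt T}{2\sqrt{Q(\rho_i)}}+\frac{S_i}{2T}\ge\frac12+\frac{S_i}{2T}.$$
By (6), $\partial s_i/\partial X_i\ge(1-s_i)/(2T)\ge0$, so the lottery is truthful.

*Mutual benefit.* Suppose first that Player $i$ is exposed when there are no transfers. We have $P_i\ge\phi_ib_iW$, and $Q(y)\le y$ gives $S_i\ge\phi_ib_i\sqrt T$. By (4), $R_i\ge2u_i$, strictly unless the game is balanced.

Now suppose Player $i$ is not exposed, and let $r=b_i/W$. By (4), $b_iW\ge1$ and $r\ge1/W^2\ge1/c_1$. In particular $(r-1)^2>2$, so
$$T-W^2=\sum_j\phi_j(b_j-W)^2\ge2\phi_iW^2.$$
This improves the bound on $r$ to $r\ge(1+2\phi_i)/T\ge1/c_1+4\phi_i$. The function $r+1/r$ equals $3$ at $1/c_1$ and has slope at least $1/2$ beyond that point. Since $g(x,y)$ is convex in $y$, Jensen's inequality gives
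$$P_i\ge\phi_i\,g(b_i,W)=\phi_ib_iW\left(r+\frac1r-1\right)\ge2\phi_i(1+\phi_i).$$
Therefore $R_i\ge2\phi_i(1+\phi_i)(1-\phi_i/2)>2\phi_i\ge2u_i$.

#### Case 2: A deterministic ideal mechanism when $I\subseteq(0,c_0]$

We use the same shares, but now give Player $i$ the fraction $s_i(Y)$ of both the battlefields and the declared budget. Full disclosure produces a balanced configuration with payoffs $R_i/2$. Efficiency and mutual benefit therefore follow from Case 1.

Truthfulness is harder, because a player can now use a reserve to make a small holding safe. The following bound on the reward for disclosure rules this out. Let $\lambda=1-1/(2z)$ and $\mu=2\lambda t$, so that $\frac12<\lambda<\frac34$ and $0<\mu<\lambda$. Let $e_i$ be the $i$th unit vector. We claim that for $0<h<X_i$,
$$R_i(X)\ge\lambda h+\mu R_i(X-he_i).\tag{7}$$

By (3), $\lambda t^2=1-z/2$. Expanding the squares then verifies the identity
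$$x^2-xy+y^2-\lambda(x^2-x_0^2)-\mu x_0y=\frac{(x-zy)^2}{2z}+\lambda(x_0-ty)^2.\tag{8}$$
It implies that for $0<x_0\le x$ and $y>0$,
$$g(x,y)\ge\lambda(x^2-x_0^2)+\mu\,g(x_0,y).\tag{9}$$
To see this, consider three ranges of $y$.

- If $x_0\le y\le x$, the difference between the two sides of (9) is exactly (8).
- If $y<x_0$, the difference is (8) minus $\mu(x_0-y)^2$. It is nonnegative because $t<1$ and $\mu<\lambda$.
- If $y\ge x$, the difference is $y(x-\mu x_0)-\lambda(x^2-x_0^2)$. It increases in $y$ and is nonnegative at $y=x$.

Take $x=b_i$ and choose $x_0$ so that $h=\phi_i(x^2-x_0^2)$. Apply (9) to the terms $j\ne i$ of $P_i$, and use $x^2\ge(x^2-x_0^2)+\mu x_0^2$ for the term $j=i$. This gives
$$P_i(X)\ge\big(\lambda+(1-\lambda)\phi_i\big)h+\mu P_i(X-he_i).$$
From Case 1, $S_i(X)\ge h/2+\mu S_i(X-he_i)$. In the mixture $R_i$, the coefficient of $h$ is at least $\lambda+\frac14\big((1-\varepsilon)\phi_i-\varepsilon\big)\ge\lambda$. This proves (7).

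Substituting $(x,x_0,y)=(z,t,1)$ in (8) and using (3) also gives
$$\lambda(k^2-1)+\mu=2k.\tag{10}$$

Now let Player $i$ conceal $h$. Put $T_0=T-h$ and $\sigma=s_i(X-he_i)$. After the transfer, Player $i$ has valuation $\sigma$ and strength $\rho=T_0+h/\sigma$, and all other players have strength $T_0$. Let $\tilde u$ be Player $i$'s payoff. We must show that $2\tilde u\le R_i(X)$.

If Player $i$ is exposed in this configuration, then (4) and $2\sqrt{\rho T_0}\le\rho+T_0$ give
$$2\tilde u\le\sigma^2\rho+\sigma(1-\sigma)\sqrt{\rho T_0}\le\sigma T_0+\frac{1+\sigma}2\,h\le R_i(X).$$
The last step integrates (6) from $X-he_i$ to $X$, along which $s_i\ge\sigma$.

If Player $i$ is not exposed, then (4) gives $\rho\ge1/T\ge k$, so $h\ge\sigma(k-T_0)$. By (7), (10), and $T_0\le1/k$,
$$R_i(X)\ge\sigma\big(\lambda k-(\lambda-\mu)T_0\big)\ge\sigma\,\frac{\lambda(k^2-1)+\mu}k=2\sigma\ge2\tilde u.$$

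#### Case 3: An ideal mechanism when $I\subseteq[c_2,\infty)$

If the declared total is below $c_2$, the mechanism makes no transfer. Otherwise it runs the following command lottery, computed from the declared game without transfers. Write $V=v(T)$ and $\ell=1-U/V\in[0,1)$. Set $p_j=m_ju_j$, where
$$m_j=\frac{1+\beta_j}V,\qquad\beta_j=\frac{(1-X_j)^2}4\,\ell\qquad\text{for exposed }j.\tag{11}$$
All other players receive a common multiplier $m_j=M$, chosen so that $\sum_jp_j=1$.

Exposed players have $X_j<a_j\le1$. Since $T>1$, some player is not exposed, and $M$ is well defined. For exposed $j$ we have $m_j\le(1+\ell)/V\le1/U$. It follows that
$$m_j\le1/U\le M\qquad\text{for exposed }j.\tag{12}$$

*Mutual benefit.* We have $\Pi_j=Vm_ju_j$. By (11) and (12), $Vm_j\ge1$ for every $j$, strictly when $\ell>0$.

*Truthfulness.* A player who pushes the declared total below $c_2$ receives the no-transfer payoff, and so does not gain. It remains to show that $p_i$ is nondecreasing in $y=X_i$ while $T\ge c_2$.

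The value $U$ is nondecreasing in $y$, and $U/y$ is nonincreasing. Indeed, both statements hold for each fixed allocation of the adversary, because $v$ is increasing and concave with $v(0)=0$, and they survive taking the minimum. Thus $U$ is locally Lipschitz, with $0\le dU/dy\le U/y$ almost everywhere. By Lemma 1, the values of $y$ at which Player $i$ is exposed form an initial interval. We treat this interval, its complement, and the passage between them.

*(i) Player $i$ is exposed.* Here $y<1$, and
$$p_i=\frac{\sqrt{\phi_i}}{2\sqrt\theta}\cdot\frac{\sqrt y\,(1+\beta_i)}V.$$
The first factor is nondecreasing by Lemma 1(b). Since $d\ell/dy\ge-1/y$, we have almost everywhere
$$\frac{d\beta_i}{dy}\ge-\frac14\left(2(1-y)+\frac{(1-y)^2}y\right)\ge-\frac{1-y}{2y}.$$
The logarithmic derivative of the second factor is therefore at least
$$\frac1{2y}-\frac{1-y}{2y}-\frac1{T(2T-1)}=\frac12-\frac1{T(2T-1)},$$
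which is nonnegative because $T\ge c_2$.

*(ii) Player $i$ is not exposed.* Increase $y$ and use primes as in Lemma 1(a). If $M'\ge M$, then $p_i'=M'u_i'\ge p_i$.

Suppose instead that $M'<M$. On the region $0<U\le V$, the multiplier (11) is nonincreasing in both $U$ and $V$, because $(1-X_j)^2/4<1$. Hence $m_j'\le m_j$ for each player who was exposed. For every remaining player, (12) gives $m_j'\le M'<M$. Lemma 1(a) now yields $\sum_{j\ne i}p_j'\le\sum_{j\ne i}p_j$, so again $p_i'\ge p_i$.

*(iii) The passage.* By Table 1 and (12), $p_i\le\phi_i/(2U)$ when Player $i$ is exposed, and $p_i\ge\phi_i/(2U)$ otherwise. Since $U$ is continuous, $p_i$ cannot jump downward between the two ranges.

#### Case 4: Impossibility when $I$ meets $(c_1,c_2)$

By (2), an efficient mechanism almost surely maps a declaration $X$ with $T\in I$ to a balanced configuration $(\sigma,T\sigma)$. Here $\sigma=\sigma(X)$ is a random vector of shares.

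**Lemma 2.** *Let the mechanism be truthful and efficient on $I$. If $h>0$ and $T,\,T+h\in I$, then, with $\sigma=\sigma(X)$,*
$$\Pi_i(X+he_i)\ge\mathbb E[\sigma_i]\;v(T+h),\tag{13}$$
$$\Pi_i(X+he_i)\ge\mathbb E\left[\sigma_i-\frac{\big(1-(1-\sigma_i)T\big)^+}{2T}\right].\tag{14}$$

*Proof.* At the true profile $X+he_i$, let Player $i$ conceal $h$. We bound the resulting payoff for each realization of $\sigma$. Both bounds are trivial if $\sigma_i=0$. Otherwise, Player $i$ is strictly stronger than every other player who holds battlefields.

By Table 1, the ratio of attack to budget is then smallest on Player $i$'s front. The budget-weighted average of these ratios is $1/(T+h)$. So Player $i$ wins at least $\sigma_iv(T+h)$, which gives (13).

If $a_i>0$, every other player who holds battlefields is exposed, and together they absorb at least $(1-\sigma_i)T$. Thus $a_i\le(1-(1-\sigma_i)T)^+$. Since $v(r)\ge1-1/(2r)$ for all $r>0$, Player $i$ wins at least $\sigma_i-a_i/(2T)$, which gives (14). ∎

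The next lemma lets us avoid any regularity assumption on the mechanism.

**Lemma 3.** *Let $O$ be a nonempty open set of budget profiles, $J$ a set of players, and $\eta>0$. There are $X\in O$ and $d>0$ such that $X+de_j\in O$ for all $j$, and*
$$\sum_{j\in J}\big(\Pi_j(X+de_j)-\Pi_j(X)\big)\le\eta.$$

*Proof.* Choose an integer $L\ge n/\eta$ and a grid $X^0+d\{0,\dots,L\}^n\subset O$. Average the sum over $X\in X^0+d\{0,\dots,L-1\}^n$. The $j$th term telescopes in coordinate $j$, and $0\le\Pi_j\le1$, so the average is at most $n/L$. ∎

We now isolate the obstruction seen in Section 2.3. Suppose that $X$ and $X'=X+he_1$, with $h>0$, have totals $T$ and $T'$ in the interior of $I$. Suppose also that the adversary's best response is unique at both profiles, and that
$$\frac{u_1(\phi,X)}{v(T)}+\frac{u_2(\phi,X')}{v(T')}>1.\tag{15}$$
We claim that no truthful and efficient mechanism satisfies $\Pi_i\ge u_i$ throughout.

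By the maximum theorem, payoffs are continuous wherever the best response is unique. So, with $h$ fixed, the left side of (15) is at least $1+2\eta$ on a small neighborhood $O$ of $X$, for some $\eta>0$. Apply Lemma 3 with $J=\{2,\dots,n\}$ and tolerance $\eta\inf_Ov(T)$, and rename the resulting point $X$. Summing (13) over $J$ gives
$$(1-\mathbb E[\sigma_1])\,v(T)\le\sum_{j\ne1}\Pi_j(X+de_j)\le v(T)-\Pi_1(X)+\eta\,v(T).$$
Hence $\mathbb E[\sigma_1]\ge u_1(\phi,X)/v(T)-\eta$. Applying (13) to Player 1 now gives the contradiction
$$1\ge\frac{\Pi_1(X')+\Pi_2(X')}{v(T')}\ge\mathbb E[\sigma_1]+\frac{u_2(\phi,X')}{v(T')}\ge1+\eta.$$

It remains to construct such profiles. It suffices to do so for $n=2$. For larger $n$, add players with budget $\gamma$ and valuation $\gamma^2$, and renormalize the valuations. For small $\gamma$ these players are safe, the best responses are unchanged, and (15) persists.

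The interior of $I$ contains a point $c$ in $(c_1,1)$ or in $(1,c_2)$.

*(i) $c_1<c<1$.* For small $\delta>0$, take
$$\phi=(1-\delta,\delta),\qquad X_2=\frac\delta c,\qquad X_1=\frac{c(1-\delta/c)^2}{1-\delta},\qquad X_1'=\frac c{1-\delta}.$$
At both profiles, Table 1 holds with $\theta=1/c$, Player 1 exposed, and Player 2 marginal. At $X$ we have $a_2=X_2$ and $u_1=(c-\delta)/2$. At $X'$ we have $a_2=0$ and $u_2=\delta$. The totals are $T=c+\delta(c-2+1/c)+O(\delta^2)$ and $T'=c+O(\delta)$. The left side of (15) is therefore
$$\frac{c-\delta}T+\frac{2\delta}{T'}=1+\frac\delta c\left(3-c-\frac1c\right)+O(\delta^2).$$
This exceeds $1$ for small $\delta$, because $c+1/c<3$.

*(ii) $1<c<c_2$.* Since $c(2c-1)<2$, we can choose $x$ with $c(2c-1)/2<x<1$. Take $\phi=(x/c,\,1-x/c)$ and $X_2=c-x$. For $X_1=y$ slightly below $x$, Table 1 holds with $\theta=c$, Player 1 exposed, and Player 2 marginal. The payoffs are
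$$u_1=\frac{\sqrt{xy}}{2c},\qquad u_2=1-\frac xc-\frac{1-\sqrt{xy}}{2c}.$$
Let $f(y)=\sqrt{xy}\big/\big(2c\,v(y+c-x)\big)$, which equals $u_1/v(T)$ for these $y$. Its logarithmic derivative at $y=x$ is
$$\frac1{2x}-\frac1{c(2c-1)}<0.$$
Fix $X_1$ slightly below $x$, so that $f(X_1)>f(x)$. As $X_1'\uparrow x$, the payoffs at $X'$ sum in the limit to $v(c)$, so $u_2(\phi,X')/v(T')\to1-f(x)$. Thus (15) holds for $X_1'$ close enough to $x$.

Cases 1, 3, and 4 prove part (a).

#### Case 5: Impossibility for deterministic mechanisms when $I\not\subseteq(0,c_0]$

By Case 4, we may assume that the interior of $I$ contains a point $c$ with $c>1$ or $c_0<c<c_1$.

*(i) $c>1$.* This argument works for every $\phi$. Let $O$ be a small neighborhood of a profile with total $c$. On $O$ we have $\sigma_i\ge\Pi_i\ge u_i\ge\phi_iv(X_i)$. Hence there is $\gamma\in(0,1)$ such that $\sigma_i\ge\gamma$ for all $i$ and $T\ge1+\gamma$ throughout $O$. It follows that
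$$\sum_i\big(1-(1-\sigma_i)T\big)^+\le1-\gamma.$$
Indeed, a single positive term is at most $1-\gamma$, and two or more positive terms sum to at most $T-2(T-1)$. Summing (14) over all players gives
$$\sum_i\Pi_i(X+de_i)\ge1-\frac{1-\gamma}{2T}=\sum_i\Pi_i(X)+\frac\gamma{2T}$$
whenever these profiles lie in $O$. This contradicts Lemma 3.

*(ii) $c_0<c<c_1$.* For $\kappa\ge2.6$ and $\tau\in[t,1]$, define
$$\omega(\kappa,\tau)=\sqrt{t^2+(\kappa^2-1)\tau},\qquad\Psi(\kappa,\tau)=\omega^2-\omega+1-2\kappa\tau.$$
Then $1<\omega<\kappa$. The function $\Psi$ is convex in $\tau$. It is strictly increasing in $\kappa$, since
$$\frac{\partial\Psi}{\partial\kappa}=2\tau\left(\kappa\Big(1-\frac1{2\omega}\Big)-1\right)>0.$$
By (3), $\Psi(k,t)=0$. Since $t<0.41$, we also have $\Psi(k,1)<\Psi(2.87,1)<5.69-5.74<0$. From now on let $\kappa=1/c\in(2.6,k)$. Convexity and monotonicity give
$$\Psi(\kappa,\tau)<0\qquad\text{for all }\tau\in[t,1].\tag{16}$$

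Give Player 1 valuation $\delta$. Let the other players share the valuation $1-\delta$ equally, each with strength $c$. Suppose that for every small $\delta$ there is a deterministic, truthful, and efficient mechanism with $\Pi_i\ge u_i$.

Let Player 1 have strength $cw^2$, where $w\in(0,\kappa)$ is fixed. Then $T=c(1-\delta+\delta w^2)$ and $W=\sqrt c\,(1-\delta+\delta w)$. For small $\delta$ everyone is exposed, so $2u_j=\phi_jb_jW$ for all $j$. The constraints $u_1\le\Pi_1\le T/2-\sum_{j\ne1}u_j$ become, as $\delta\to0$,
$$\frac{c\delta}2\big(w+o(1)\big)\le\Pi_1\le\frac{c\delta}2\big(w^2-w+1+o(1)\big).\tag{17}$$

Let $\sigma_1$ be Player 1's share and $T_0$ the total budget when $w=t$. There $\Pi_1=\sigma_1T_0/2$. By (17), $\sigma_1/\delta$ converges to some $\tau\in[t,1]$ along a sequence $\delta\to0$. By (16), we can choose $w$ with
$$\omega(\kappa,\tau)<w<\kappa\qquad\text{and}\qquad\frac c2(w^2-w+1)<\tau.$$

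Let Player 1 have strength $cw^2$ and declare strength $ct^2$. After the transfer, Player 1's strength tends to
$$c+\frac{c(w^2-t^2)}\tau>c\kappa^2=\frac1c.$$
The other players alone absorb the adversary's entire budget at $\theta=1/\big((1-\sigma_1)^2T_0\big)$, which tends to $1/c$. So for small $\delta$ in the sequence, Player 1 is safe and earns $\sigma_1=\delta(\tau+o(1))$. This exceeds the upper bound (17) on the truthful payoff, a contradiction.

Cases 2 and 5 prove part (b). Cases 4 and 5 used only the weak inequalities $\Pi_i\ge u_i$, so the proof is complete. ∎

The mechanisms for weak alliances have two further properties. The shares defined by (5) do not change when all budgets are multiplied by a constant. The players therefore need not know the adversary's budget, provided it is at least $1/c_1\approx2.62$ times their total, or $1/c_0\approx2.86$ times for the deterministic mechanism. Also, in the lottery of Case 1, full disclosure is a dominant strategy, because $s_i$ is nondecreasing in Player $i$'s declaration whatever the others declare.

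### 3.2 Proof of Theorem 2

Under full disclosure, $\Pi_i=u_i\,v(T)/U$. Efficiency and mutual benefit follow from (2).

Let $p$ and $p'$ be Player $i$'s winning probabilities at a lower and a higher declaration. We claim that
$$p'\ge\min\left\{p,\ \frac1{3-2p}\right\}.\tag{18}$$

Suppose first that Player $i$ is exposed at both declarations. Put $q_j=2\theta u_j$. Table 1 gives $q_i=a_i$ and, for every $j$,
$$q_j\ge a_j,\qquad q_j+a_j=2\phi_j\min\big(\theta,\sqrt{\rho_j\theta}\big).$$
Let $H=\sum_{j\ne i}q_j$ and $\Delta=a_i'-a_i$. By Lemma 1(b), $0\le\Delta\le1-a_i\le H$. Since $\theta'\le\theta$, the quantity $q_j+a_j$ does not increase for $j\ne i$, and so $H'\le H+\Delta$. Therefore
$$p=\frac{a_i}{a_i+H},\qquad p'\ge\frac{a_i+\Delta}{a_i+H+2\Delta}.$$
The last expression is monotone in $\Delta$. It equals $p$ at $\Delta=0$ and $1/(3-2p)$ at $\Delta=H$, which proves (18) in this case.

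Where Player $i$ is not exposed, $u_i/U$ is nondecreasing by Lemma 1(a). It cannot jump downward between the two ranges, because $U$ is continuous and $u_i$ passes from below $\phi_i/2$ to at least $\phi_i/2$. Hence (18) holds in general.

Take the higher declaration to be the truthful one. Concealment multiplies the payoff by $p/p'\le\max\{1,\,p(3-2p)\}\le9/8$. If $p>p'$, then (18) forces $p(3-2p)>1$. This means $p>1/2$, and so $p'\ge1/(3-2p)>1/2$. ∎

### 3.3 Numerical Example Revisited

The totals in Section 2.3 are $0.72$ and $1$, and both lie in $(c_1,c_2)$. The lottery of Theorem 2 selects Player 1 with probability $0.850$ after the low declaration and $0.794$ after the high one. Concealment gains about $7\%$.

Now make the adversary three times as strong, so that the normalized totals are $0.24$ and $1/3$. The deterministic mechanism of Case 2 gives Player 1 the share $0.840$ after the low declaration and $0.876$ after the high one. The richer Player 1 earns about $0.146$ by disclosing and less than $0.144$ by concealing.

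If instead the adversary is half as strong, the normalized totals are $1.44$ and $2$. The lottery of Case 3 selects Player 1 with probability $0.836$ after the low declaration and $0.864$ after the high one, so disclosure again pays. The same two allies can thus cooperate truthfully and efficiently against a stronger adversary and against a weaker one, although they cannot do so against the original.

## 4 Conclusion

We studied joint transfers among any number of players who can understate their budgets to one another. We found the exact ranges of total budget on which truthfulness, efficiency, and mutual benefit can be guaranteed together for all valuations, both with and without lotteries. With lotteries, the guarantee fails precisely when the ratio of the players' budget to the adversary's may fall strictly between $(3-\sqrt5)/2$ and $(1+\sqrt{17})/4$.

Several questions remain open. Inside this window, we have not determined how much collective payoff an exactly truthful mechanism must give up, or whether another efficient and mutually beneficial mechanism improves on the factor $9/8$. It would also be useful to treat private valuations, and reserves that stay hidden from the adversary.
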